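# The limits of the ε-cutset effect in Bayesian networks without evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidyuk and Dechter computed the error of iterative belief propagation (IBP) on a single loop without evidence. They proposed that in any topology the error is small when the nodes of a loop-cutset are nearly deterministic. We determine how far this holds, uniformly in network size, for binary networks without evidence. Suppose that each node has at most $d\ge2$ parents, changing one parent changes a conditional probability by at most $\theta$, every loop has at least $g$ edges, and each node of some loop-cutset has prior marginal within $\epsilon$ of 0 or 1. If $d\theta<1$, the worst-case error is
$$\Theta\big(\min\{\epsilon,\ (d\theta)^g\epsilon^{\alpha},\ (\theta\sqrt d)^g\}\big),\qquad \alpha=\ln d/\ln(1/\theta),$$
with constants depending only on $d$ and $\theta$. If $d\theta=1$, it is $\Theta(\epsilon^{1/d})$ for every $g$. If $d\theta>1$, its supremum is 1 for every $g$ and every $\epsilon>0$. For cutsets consisting of roots, the three answers are $\Theta(\epsilon(\theta\sqrt d)^g)$, $\Theta(\epsilon)$ and 1.

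## 1 Introduction

This paper studies the largest error that IBP can make in a Bayesian network with a nearly deterministic loop-cutset. IBP applies Pearl's polytree algorithm [14] to a network with loops, and it is exact when a loop-cutset is observed. Bidyuk and Dechter [2] proposed an approximate form of this fact, the *ε-cutset criterion*: IBP is accurate when each cutset node has one strongly supported value. They left open how strong the support must be.

Their analytical support for the criterion is a formula for the error at the sink of a single binary loop without evidence [2, Theorem 5.1]. Suppose that the root has prior $\epsilon$, the loop has $g$ edges, and no parent changes a conditional probability by more than $\theta$. The formula then bounds the error by $2\epsilon\theta^{g-1}$. Extreme priors, long loops and weak edges thus each improve accuracy. Experiments led the authors to suggest that the same mechanisms govern networks with many loops.

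We keep their setting of binary nodes without evidence, and allow any topology with at most $d$ parents per node. We give examples and matching upper bounds in terms of all three quantities. The conclusions are:

1. When $d\theta<1$, all three mechanisms survive. For a cutset of roots the worst error is $\Theta(\epsilon(\theta\sqrt d)^g)$, which exceeds the single-loop value by a factor of order $d^{g/2}$. For a general cutset the gains from $\epsilon$ and $g$ do not multiply, and there are three different ranges of $\epsilon$ (section 4.1).
2. When $d\theta=1$, long loops no longer help in the worst case. The support needed to guarantee error $\delta$ at all network sizes is $\Theta(\delta^d)$, or $\Theta(\delta)$ for a cutset of roots (section 4.2).
3. When $d\theta>1$, no support and no loop length gives a guarantee independent of size. The threshold can be exponentially small in the number of nodes (section 4.3).

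The criterion in [2] lets the threshold depend on the network. Our examples bound that threshold; they do not dispute its existence for a fixed network.

## 2 Background

**Definition 2.1 (graph concepts).** Let $G$ be a finite directed acyclic graph, and let $pa(v)$ be the set of parents of $v$. A *root* has no parents. A *loop* is a cycle of the underlying undirected graph, and its *length* is its number of edges. A node is a *sink* of a loop if both of its loop edges point to it. A *loop-cutset* contains a non-sink node of every loop.

A *$w$-loop* is a loop formed by two directed paths, its *sides*, from one node, its *top*, to $w$. Its only sink is $w$. An *in-tree of depth $r$* is a complete $d$-ary tree directed from its $d^r$ *inputs* to its one *output*.

**Definition 2.2 (tables and strength).** Each node $v$ carries a variable $X_v\in\{0,1\}$ and a table
$$f_v(x)=P(X_v=1\mid X_{pa(v)}=x).$$
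We write $p_v=P(X_v=1)$. The network has *strength at most $\theta$* if $|f_v(x)-f_v(x')|\le\theta$ whenever $x$ and $x'$ differ in one coordinate.

We extend $f_v$ multilinearly to $[0,1]^{pa(v)}$. Strength at most $\theta$ then gives
$$|f_v(y)-f_v(y')|\le\theta\sum_{u\in pa(v)}|y_u-y'_u|. \tag{1}$$
To couple copies of a network, we take independent uniform variables $\xi_v\in[0,1]$ and set $X_v=1$ exactly when $\xi_v\le f_v(X_{pa(v)})$.

**Definition 2.3 (ε-cutset).** A loop-cutset $C$ is an *ε-cutset* if each $c\in C$ has a value $x'_c$ with $P(X_c\ne x'_c)\le\epsilon$.

This is the support by prior beliefs of [2]. The set of all nodes is a loop-cutset, so $\epsilon=1/2$ imposes no condition.

## 3 Iterative Belief Propagation without Evidence

Without evidence every diagnostic message is constant [2, section 4.2]. IBP therefore converges after one pass in topological order, and its beliefs $b_v=BEL(X_v=1)$ satisfy
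$$b_v=f_v(b_{pa(v)}). \tag{2}$$
The true marginals satisfy $p_v=\mathbb E f_v(X_{pa(v)})$. All error comes from treating dependent parents as independent.

**Definition 3.1 (worst-case error).** Let $d\ge2$ and $g\ge3$ be integers, and let $0<\theta\le1$ and $0<\epsilon\le1/2$. Consider all binary networks without evidence, of any size, that have

- at most $d$ parents per node,
- strength at most $\theta$,
- no loop shorter than $g$, and
- an ε-cutset.

Let $\mathrm{Err}$ be the supremum of $|b_v-p_v|$ over these networks and their nodes. Let $\mathrm{Err}_{root}$ be the same supremum when the ε-cutset must consist of roots.

Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$ and $\theta$ unless stated otherwise.

## 4 Worst-case error with an ε-cutset

### 4.1 Weak edges

**Theorem 4.1 (weak edges).** *Let $d\theta<1$ and $\alpha=\ln d/\ln(1/\theta)$. Then*
$$\mathrm{Err}_{root}=\Theta\big(\epsilon(\theta\sqrt d)^g\big),\qquad \mathrm{Err}=\Theta(\Phi),$$
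*where*
$$\Phi=\min\{\epsilon,\ (d\theta)^g\epsilon^\alpha,\ (\theta\sqrt d)^g\}.$$

The upper bounds are proved in appendix 1 and the lower bounds in appendix 2. Writing $\epsilon=\theta^s$ gives $\epsilon^\alpha=d^{-s}$, and hence
$$\Phi=\begin{cases}\epsilon,& s\ge g,\\ \theta^g d^{\,g-s},& g/2\le s\le g,\\ \theta^g d^{\,g/2},& s\le g/2.\end{cases} \tag{3}$$
In the first range, loop length gains only a constant factor. In the last range, support gains only a constant factor. In between, the error grows as the fractional power $\epsilon^\alpha$.

One family of networks attains all of these orders.

**Example 4.1.** Let $r$ be an integer with $0\le r\le g/2-1$, and put $L=g-2-r\ge1$. Take an in-tree of depth $r$ with output $U$, and a root $A$ with $p_A=y$. Join $A$ to each input by a separate directed path of $L$ edges. Give all nodes so far, except $A$, the linear table $\theta\sum_u x_u$. Finally add a node $D$ with parents $A,U$ and table $\theta x_Ax_U$.

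Every loop passes through $A$. Loops through $D$ have length $L+r+2=g$, and the others have length at least $2L+2\ge g$. Both $\{A\}$ and the set of inputs are loop-cutsets. Each input has marginal $y\theta^L$.

Linear tables propagate means exactly. With $\kappa=d^r\theta^{g-2}$ we get $P(X_U=1\mid X_A)=\kappa X_A$ and $b_U=\kappa y$. Therefore
$$p_D-b_D=y(1-y)\,d^r\theta^{g-1}. \tag{4}$$
□

The root in this example has many children. The factor $\sqrt d$ per edge does not depend on that feature.

**Proposition 4.1 (two children).** *Let $d\theta<1$. Among the networks defining $\mathrm{Err}_{root}$, those with at most two children per node already attain error $\Omega(\epsilon(\theta\sqrt d)^g/g)$.*

The proof is in appendix 2.

### 4.2 Critical edges

**Theorem 4.2 (critical edges).** *Let $d\theta=1$. For every $g$,*
$$\epsilon^{1/d}-\epsilon\le \mathrm{Err}\le(2d\epsilon)^{1/d},\qquad \epsilon/6\le \mathrm{Err}_{root}\le2\epsilon.$$
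*The lower bound on $\mathrm{Err}$ is approached by networks in which every node has $p_v\le\epsilon$ and at most $d$ children.*

The proof is in appendix 3. Since $\epsilon\le1/2$, the bounds put $\mathrm{Err}$ between $(1-2^{-1/2})\epsilon^{1/d}$ and $2\epsilon^{1/d}$.

In the main example, each node almost always copies a random parent. The parents of a node then nearly always agree, even though all loops are long. A small correction in the table acts only when all $d$ parents equal 1. In truth, the probability of this event is close to the marginal $p$, whereas IBP assigns it probability $b^d$. The process settles near $p=\epsilon$, and IBP settles near $b^d=\epsilon$.

### 4.3 Strong edges

**Theorem 4.3 (strong edges).** *Let $d\theta>1$.*

1. *For every $g$ and $\epsilon$, $\mathrm{Err}=\mathrm{Err}_{root}=1$. This holds even for networks with node-disjoint loops and at most two children per node.*
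2. *For $\epsilon\le1/4$, one of the networks defining $\mathrm{Err}$ has $O(\log(1/\epsilon))$ nodes, has $p_v\le\epsilon$ at every node, and has error at least $1/2$. The constant depends on $d$, $\theta$ and $g$.*

The proof is in appendix 3. Theorems 4.1–4.3 together show that, for binary networks without evidence, a size-independent ε-cutset threshold exists for every accuracy exactly when $d\theta\le1$. Long loops drive the worst-case error to zero exactly when $d\theta<1$.

## 5 Related work and conclusions

The closest earlier result is the single-loop formula of [2]. Bolt and van der Gaag [4] call this kind of error the *convergence error*. Bolt [3] relates its value at one node to the dependence among that node's parents. Our bounds concern its accumulation through a whole network. Dechter and Mateescu [5] proved that zero beliefs of IBP are correct. Examples with evidence show that near-zero beliefs need not be accurate [10].

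For undirected models, Tatikonda [17] bounded the error using Dobrushin's condition and the girth. Ihler [9] and Mooij and Kappen [13] gave bounds computed from the given model. Strong local fields enter the convergence conditions of [12], and recent cluster expansions apply when loop corrections decay quickly enough [11]. In our setting $d\theta<1$ is the Dobrushin condition. The usual decay argument, stopped at depth $g/2$, gives order $(d\theta)^{g/2}$. Theorem 4.1 improves this by a factor $\theta^{g/2}$, adds the dependence on $\epsilon$, and is tight.

Pfeffer [15] studied separable (linear) tables, which propagate marginals exactly, and found small errors for nearly separable tables in experiments. The main example for Theorem 4.2 has tables arbitrarily close to linear and an error bounded away from zero.

Several of our tools are borrowed. Lemma 6.1 is a martingale covariance estimate in the spirit of Föllmer [7]. Proposition 4.1 is a sparse variant of the tree pairing of Alon, Ganguly and Srivastava [1]. The critical example uses the duality between the voter model and coalescing walks [8]. Amplification by a tree of gates is classical; see Valiant [18].

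Our upper bounds are restricted to networks without evidence. An observed child of two nodes can carry any pairwise potential, rescaled to have entries at most $\theta$, so strength alone does not control interactions under evidence. The lower bounds for roots also apply to support supplied by diagnostic messages. Indeed, a root prior $\epsilon$ can be replaced by a uniform prior and an observed child with likelihoods $\theta(1-\epsilon)$ and $\theta\epsilon$. We have not determined how the constants in Theorem 4.1 behave as $d\theta\to1$, or the exact order when the number of children is bounded.

## 6 Appendix 1

Here we prove the upper bounds of Theorem 4.1. We reduce the error to a weighted count of loops, and then bound that count.

Fix a network as in Definition 3.1, with ε-cutset $C$. Put $\Lambda=1/(1-d\theta)$ and $h=\lceil g/2\rceil$.

Let $I(a,v)$ be the sum of $\theta^{|P|}$ over directed paths $P$ from $a$ to $v$, where $|P|$ is the number of edges. We have $I(a,a)=1$, and $I(a,v)=\theta\sum_{u\in pa(v)}I(a,u)$ for $v\ne a$. At most $d^k$ directed paths of length $k$ end at $v$. Hence
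$$I(a,v)\le1,\qquad \sum_a I(a,v)\le\Lambda. \tag{5}$$

Fix a topological order, and call the values of the nodes before $a$ the *past* of $a$. Let $m_a=f_a(X_{pa(a)})$ and $\sigma_a^2=m_a(1-m_a)$. Form two continuations $X^{a,0}$ and $X^{a,1}$ of the past by setting $X_a$ to 0 and to 1, and generating all later nodes from the same variables $\xi_v$. Define
$$q_a(v)=P(X_v^{a,0}\ne X_v^{a,1}\mid\text{past of }a).$$
Then
$$q_a(a)=1,\qquad q_a(v)\le\theta\sum_{u\in pa(v)}q_a(u)\quad(v\ne a). \tag{6}$$
In particular, $q_a(v)\le I(a,v)$.

For $c\in C$, let $\rho_i=P(X_c^{a,i}\ne x'_c\mid\text{past of }a)$. We have
$$\sigma_a^2q_a(c)\le\sigma_a^2(\rho_0+\rho_1)\le(1-m_a)\rho_0+m_a\rho_1.$$
The right side is the conditional probability that $X_c\ne x'_c$. Therefore
$$\mathbb E[\sigma_a^2q_a(c)]\le\epsilon. \tag{7}$$

For distinct parents $u,u'$ of a common node, define
$$K(u,u')=\sum_a\mathbb E[\sigma_a^2q_a(u)q_a(u')].$$

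**Lemma 6.1 (covariances).** *Let $K^*$ be the largest value of $K(u,u')$, or 0 if there is no such pair. Then $|p_v-b_v|\le d\Lambda K^*$ for all $v$.*

*Proof.* For a function $F$ of the network, let
$$D_aF=\mathbb E[F(X^{a,1})-F(X^{a,0})\mid\text{past of }a].$$
Revealing $X_a$ changes the conditional expectation of $F$ by $(X_a-m_a)D_aF$. Martingale increments are orthogonal, so
$$\mathrm{Cov}(F,F')=\sum_a\mathbb E[\sigma_a^2\,D_aF\,D_aF']. \tag{8}$$

Let $w$ have parents $u_1,\dots,u_k$. Replace $p_{u_i}$ by $X_{u_i}$ in $f_w$, one coordinate at a time. Multilinearity gives
$$p_w-f_w(p_{pa(w)})=\sum_{i=1}^k\mathrm{Cov}(X_{u_i},F_i),$$
where $F_i$ is the $i$-th partial derivative of $f_w$, evaluated at $X_{u_j}$ for $j<i$ and at $p_{u_j}$ for $j>i$.

Since $|F_i|\le\theta$, we have $|D_aF_i|\le2\theta\sum_{j<i}q_a(u_j)$. Also $|D_aX_{u_i}|\le q_a(u_i)$. By (8),
$$|p_w-f_w(p_{pa(w)})|\le\theta d(d-1)K^*\le dK^*.$$
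Equations (1) and (2) now give
$$|p_w-b_w|\le dK^*+d\theta\max_v|p_v-b_v|.$$
Take the maximum over $w$. □

Fix $w$ and distinct parents $u,u'$. For $r\in\{1,2,\dots,\infty\}$, call a directed path ending at $w$ *$r$-free* if no node of $C$ lies on it at $r$ or more edges from $w$. A $w$-loop is $r$-free if both its sides are. Let $W_r$ be the sum of $\theta^{\text{length}}$ over $r$-free $w$-loops. Thus $W_\infty$ counts all $w$-loops.

**Lemma 6.2 (reduction to loops).** *For each $r$,*
$$K(u,u')\le\theta^{-2}\Lambda W_r+2\Lambda^2\epsilon(d\theta)^{r-1},$$
*where the last term is 0 for $r=\infty$. If $C$ consists of roots, then $K(u,u')\le\theta^{-2}\epsilon W_\infty$.*

*Proof.* Expand (6) backwards from $u$. Stop a branch when it reaches a node of $C$ at $r$ or more edges from $w$, counting the edge $u\to w$. Also stop it when it reaches $a$. This gives
$$q_a(u)\le J_a(u)+R_a(u),\qquad R_a(u)=\sum_{c\in C}\omega(c,u)q_a(c).$$
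Here $J_a(u)$ sums $\theta^{|P|}$ over paths from $a$ to $u$ whose extension to $w$ is $r$-free. The weight $\omega(c,u)$ sums $\theta^{|P|}$ over paths from $c$ to $u$ with at least $r-1$ edges.

Since $\sum_c\omega(c,u)\le\Lambda(d\theta)^{r-1}$, equation (7) gives
$$\mathbb E[\sigma_a^2R_a(u)]\le\epsilon\Lambda(d\theta)^{r-1}.$$
The same statements hold for $u'$. Both $q_a$ and $J_a$ are at most $I(a,\cdot)$, so
$$q_a(u)q_a(u')\le J_a(u)J_a(u')+I(a,u)R_a(u')+R_a(u)I(a,u').$$
By (5), the last two terms contribute at most $2\Lambda^2\epsilon(d\theta)^{r-1}$ to $K(u,u')$.

The first term is a sum over pairs of paths from $a$ to $u$ and $u'$. Split each pair at its last common node $z$. The parts from $z$ onward, together with the two edges into $w$, form an $r$-free $w$-loop with top $z$. For a fixed loop, the parts before $z$ have total weight at most $\sum_aI(a,z)^2\le\Lambda$. This proves the first claim.

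Now suppose that $C$ consists of roots, and take $r=\infty$. The only node of a $w$-loop that can be a root is its top. Thus $z$ is a root in $C$, which forces $a=z$ and $\sigma_a^2\le\epsilon$. □

**Lemma 6.3 (counting loops).**

1. *$W_1=0$.*
2. *$W_\infty=O((\theta\sqrt d)^g)$.*
3. *$W_r=O(d^r\theta^g)$ for $1\le r\le g/2$.*

*Proof.* We repeatedly use the following fact. Two nodes are joined by at most one path of $h-1$ edges, since two such paths would contain a loop of length at most $2h-2<g$.

*Part 1.* A 1-free $w$-loop could meet $C$ only at its sink. This is impossible for a loop-cutset.

*Part 2.* Consider $w$-loops of length $\ell\ge g$, and put $m=\ell-h+1$. By the fact above, such a loop is determined by any subpath of $m$ edges.

Choose this subpath by going backwards from $w$ along the longer side. If that side has fewer than $m$ edges, take the missing $j$ edges backwards from $w$ along the other side. Otherwise put $j=0$. The longer side has at least $\ell/2$ edges, so $0\le j\le(\ell-g)/2+1$. Given $j$, the subpath is specified by $m$ choices of a parent. Hence
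$$W_\infty\le\sum_{\ell\ge g}(\ell-g+2)\,d^{\ell-h+1}\theta^\ell\le d(\theta\sqrt d)^g\sum_{i\ge0}(i+2)(d\theta)^i.$$

*Part 3.* Let $S=C\cup\{w\}$. The underlying graph of $G-S$ is a forest. Call a directed path a *tail* if it ends at $w$, has between 1 and $r$ edges, has its first node outside $S$, and has its second node in $S$. The number of tails is $M\le2d^r$.

The top of an $r$-free $w$-loop is outside $C$, for otherwise the loop would be shorter than $2r\le g$. Each side is therefore a directed path in $G-S$ followed by a tail.

Build a forest $\mathcal F$ from $G-S$ as follows. For each tail, attach at its first node a new directed path of the same length. Call the end of the new path a *terminal*. This forest has three properties.

**(a)** Each $r$-free $w$-loop corresponds to a path of the same length between two distinct terminals. This path consists of two directed paths from the top, and it determines the loop.

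**(b)** Distinct terminals are at distance at least $g$. If their tails start at the same node, the tails are distinct paths with the same endpoints, and their union contains a loop. Otherwise, the path between the terminals maps to a closed walk from $w$ in $G$. This walk never immediately reverses an edge, because the second node of each tail is in $S$ and the forest path avoids $S$. It therefore contains a loop.

**(c)** For each node $y$ of $G-S$, the directed paths from $y$ to terminals that have at least $h$ edges have total weight $\sum\theta^{|P|}\le d\Lambda\theta^h$. Indeed, they map injectively to directed paths from $y$ to $w$ in $G$. Such a path of length $i\ge h$ is determined by its last $i-h+1$ edges. The total weight is thus at most $\sum_{i\ge h}d^{i-h+1}\theta^i=d\Lambda\theta^h$.

In each tree of $\mathcal F$, choose a base node belonging to $G-S$. For a path as in (a), let $y$ be its node nearest to the base. Then $y\in G-S$, and $y$ lies on the route from each of the two terminals to the base. We sum over these paths in two cases.

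*Case 1: one terminal, $t'$, is within distance $h-1$ of $y$.* Fix the other terminal $t$ and the total length $\ell$. We claim that there is at most one choice of $t'$.

Suppose that $t'_1$ and $t'_2$ both qualify, at distances $k_1\ge k_2$ from their respective nodes $y_1$ and $y_2$. These nodes lie on the route from $t$ to the base, at distances $\ell-k_1$ and $\ell-k_2$ from $t$. Hence
$$\mathrm{dist}(t'_1,t'_2)\le k_1+(k_1-k_2)+k_2=2k_1<g,$$
and (b) gives $t'_1=t'_2$. Summing over $t$ and $\ell\ge g$, this case contributes at most $M\theta^g/(1-\theta)$.

*Case 2: both terminals are at distance at least $h$ from $y$.* By (a), the path from $y$ to at least one terminal $t$ is directed. The other terminal $t'$ and its distance $k\ge h$ from $y$ determine $y$. Summing over $t$ by (c), this case contributes at most
$$M\sum_{k\ge h}\theta^k\cdot d\Lambda\theta^h\le\frac{Md\Lambda\theta^g}{1-\theta}.$$
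Both contributions are $O(d^r\theta^g)$. □

*Proof of the upper bounds in Theorem 4.1.* Combine the three lemmas. For a cutset of roots they give $O(\epsilon(\theta\sqrt d)^g)$.

For a general cutset, $r=1$ gives $O(\epsilon)$ and $r=\infty$ gives $O((\theta\sqrt d)^g)$. By (3), it remains to treat $\epsilon=\theta^s$ with $g/2\le s\le g$. Take $r=\max\{1,\lfloor g-s\rfloor\}$. Then $r\le g/2$, and $r$ is within 1 of $g-s$. The error is
$$O\big(d^r\theta^g+\theta^s(d\theta)^r\big)=O(\theta^gd^{g-s}).$$
□

## 7 Appendix 2

*Proof of the lower bounds in Theorem 4.1.* For a cutset of roots, use Example 4.1 with $C=\{A\}$, $y=\epsilon$ and $r=\lfloor g/2\rfloor-1$. Equation (4) gives $\Omega(\epsilon(\theta\sqrt d)^g)$.

For a general cutset, let $C$ be the set of inputs and take $y=\min\{1/2,\epsilon\theta^{-L}\}$. Then $C$ is an ε-cutset, and (4) is at least
$$\min\{d^r\theta^{g-1}/4,\ \theta\epsilon(d\theta)^r/2\}. \tag{9}$$

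Write $\epsilon=\theta^s$. If $s\ge g$, the choice $r=0$ makes (9) of order $\epsilon$.

If $s<g$, let $\rho=\min\{g-s,g/2\}$ and $r=\max\{0,\lfloor\rho\rfloor-1\}$. By (3), $\Phi=d^\rho\theta^g$. Since $s+\rho\le g$, we also have $\epsilon(d\theta)^\rho\ge\Phi$. As $|r-\rho|\le2$, both terms of (9) are $\Omega(\Phi)$. □

*Proof of Proposition 4.1.* Let $h=\lceil g/2\rceil$, $k=\lceil\log_d(3g)\rceil$ and $r=h-1-k$. If $r<1$, then $g$ is bounded in terms of $d$, and the single loop of Example 4.1 suffices. Assume that $r\ge1$.

Take two in-trees of depth $r$, with outputs $U$ and $U'$. A *bridge* is a new root of prior $\epsilon$ with two directed paths of $k$ edges, ending at one previously unused input of each tree. We add at least $d^r/2$ bridges without creating a loop shorter than $g$.

Suppose that fewer than $d^r/2$ bridges have been placed, and let $x$ be an unused input of the first tree. We count the inputs of the second tree within distance $2r$ of $x$.

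A path to one of them crosses some number $n\ge1$ of bridges. Before its $i$-th bridge it travels between two inputs of one tree, using $2j_i$ edges with $1\le j_i\le r$. There are at most $d^{j_i}$ choices for this part, and they determine the bridge. After the last bridge, at most $2(r-\sum_i j_i-nk)$ edges remain. They reach at most $d^{r-\sum_i j_i-nk}$ inputs. The count is therefore at most
$$\sum_{n\ge1}r^nd^{r-nk}\le d^r\sum_{n\ge1}3^{-n}=d^r/2.$$

Some unused input of the second tree is thus farther than $2r$ from $x$. All finite distances between inputs are even, so its distance is at least $2r+2$. A bridge from it to $x$ creates only loops of length at least $2r+2+2k=2h\ge g$.

We end with $N\ge d^r/2$ bridges. Give unused inputs prior 0, and give all non-root nodes the table $\theta\sum_u x_u$. Add $D$ with parents $U,U'$ and table $\theta x_Ux_{U'}$. Loops through $D$ have length at least $2r+2k+2\ge g$. Every loop contains a bridge, so the bridge roots $A_1,\dots,A_N$ form an ε-cutset. No node has more than two children.

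Given these roots, $X_U$ and $X_{U'}$ are independent, each with mean $\theta^{r+k}\sum_iX_{A_i}$. By linearity, IBP is exact at $U$ and $U'$. Hence
$$p_D-b_D=\theta\,\mathrm{Cov}(X_U,X_{U'})=N\epsilon(1-\epsilon)\theta^{2h-1}\ge\frac{\epsilon(\theta\sqrt d)^g}{12d^2g}.$$
The last step uses $d^k\le3dg$ and $2h-1\le g$. □

## 8 Appendix 3

We first compare the network with one whose cutset is clamped. Generate $Y$ from the same variables $\xi_v$ as $X$, except that $Y_c=x'_c$ for every $c\in C$.

**Lemma 8.1 (clamping).** *Let $d\theta\le1$. Then $P(X_v\ne Y_v)\le\epsilon$ for every $v$. The $Y$-values of the parents of any node $w$ are mutually independent. Consequently, the law of $X_{pa(w)}$ is within total variation distance $2d\epsilon$ of the product of its marginals.*

*Proof.* The first claim holds on $C$ by definition. Outside $C$, it follows by induction from
$$P(X_v\ne Y_v)\le\theta\sum_{u\in pa(v)}P(X_u\ne Y_u).$$

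The variable $Y_u$ depends only on those $\xi_a$ for which some directed path from $a$ to $u$ avoids $C$. Suppose that one $a$ had such paths to two parents of $w$. From their last common node onward, these paths would give a $w$-loop meeting $C$ at most in its sink, which is impossible. The parents therefore depend on disjoint sets of independent variables.

Finally, the law of $Y_{pa(w)}$ is within $d\epsilon$ of the law of $X_{pa(w)}$. Being a product law, it is also within $d\epsilon$ of the product of the marginals of $X_{pa(w)}$. □

*Proof of the upper bounds in Theorem 4.2.* Suppose first that $C$ consists of roots, and let $y_v=\mathbb EY_v$. Outside $C$, Lemma 8.1 gives $y_v=f_v(y_{pa(v)})$. On $C$ we have $|b_v-y_v|\le\epsilon$. By (1), (2) and induction, this inequality holds everywhere. Since also $|p_v-y_v|\le\epsilon$, the error is at most $2\epsilon$.

For a general cutset put $\Delta=(2d\epsilon)^{1/d}$, and assume $\Delta<1$, as otherwise there is nothing to prove. We show $|b_w-p_w|\le\Delta$ by induction in topological order. It suffices to bound $b_w-p_w$, since we can replace $f_w$ by $1-f_w$.

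By induction, $b_{pa(w)}$ lies in the box
$$\prod_{u\in pa(w)}\big([p_u-\Delta,p_u+\Delta]\cap[0,1]\big).$$
The multilinear function $f_w$ attains its maximum on this box at a corner $\beta$. After exchanging the labels 0 and 1 of some parents, we may assume that $\beta_u=\min\{1,p_u+\Delta\}$ for every $u$.

Let $Z$ and $Z'$ have independent binary coordinates with means $\beta_u$ and $p_u$, respectively. Couple them coordinate by coordinate so that $Z\ge Z'$. Let $T=\{u:\beta_u<1\}$. With probability $\Delta^{|T|}\ge\Delta^d$, the vector $Z_T$ is all ones and $Z'_T$ is all zeros. For every nonempty proper increasing set $\mathcal U\subset\{0,1\}^T$, it follows that
$$P(Z_T\in\mathcal U)\ge P(Z'_T\in\mathcal U)+2d\epsilon\ge P(X_T\in\mathcal U),$$
where the second inequality is Lemma 8.1.

Strassen's theorem [16] states that if one law on a finite partially ordered set gives every increasing set at least as much mass as another, then the laws can be coupled so that the first is always at least the second. Since $Z_u=1$ outside $T$, we obtain a coupling with $Z\ge X_{pa(w)}$. Therefore
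$$b_w-p_w\le\mathbb E[f_w(Z)-f_w(X_{pa(w)})]\le\frac1d\sum_u(\beta_u-p_u)\le\Delta.$$
□

Two of the remaining examples use the following *layered graph*. Erdős and Sachs [6] proved that finite regular graphs of every degree at least 3 exist with arbitrarily large girth. Choose a connected $2d$-regular graph $H$ of girth at least $g$, with $n$ vertices. Orient it along an Euler tour. It is then strongly connected, with all in-degrees and out-degrees equal to $d$.

The layered graph has a node $(i,t)$ for each vertex $i$ of $H$ and each layer $t=0,1,\dots$ up to a chosen depth. It has an edge $(j,t-1)\to(i,t)$ whenever $j\to i$ in $H$. Distinct neighbors of a node project to distinct vertices of $H$. Thus every loop projects to a closed non-backtracking walk, and has length at least $g$.

*Proof of the lower bound on $\mathrm{Err}$ in Theorem 4.2.* Fix $0<\gamma<\epsilon$. We will choose $0<\tau\le1/d$ below. On the layered graph, give layer 0 prior 0, and give every other node the table
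$$f(x)=\frac1d\sum_{j=1}^dx_j+\tau\Big(\gamma-\prod_{j=1}^dx_j\Big). \tag{10}$$
Its values lie in $[0,1]$. Raising one coordinate raises $f$ by $1/d$ or by $1/d-\tau$, so the strength is at most $1/d$.

All nodes in layer $t$ have the same belief $b_t$, with
$$b_0=0,\qquad b_{t+1}=b_t+\tau(\gamma-b_t^d).$$
The update map is nondecreasing on $[0,1]$, fixes $\gamma^{1/d}$, and exceeds the identity below that point. Hence $b_t\to\gamma^{1/d}$.

To bound the true marginals, consider the *voter process*, in which each node copies a uniformly chosen parent. Trace the values of the $d$ parents of a node backwards through these choices. We obtain random walks on the reverse of $H$ that move independently until they meet, and together afterwards.

These walks start at in-neighbors of one vertex, and hence in the same cyclic class of an irreducible finite Markov chain. Independent copies of such a chain, started in the same class, meet almost surely. Let $\kappa_k$ be the largest probability, over the vertices of $H$, that the $d$ walks have not all met within $k$ steps. Then $\kappa_k\to0$.

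The table (10) differs from the voter table by at most $\tau$. Consider parents in layer $t$, and start the voter process from the true state of layer $\max\{0,t-k\}$. The two processes can be coupled to agree through layer $t$, except with probability at most $kn\tau$. In the voter process the parents agree if their walks have met. They also agree if $t\le k$, because layer 0 is constant. In the true network, the parents of any node therefore disagree with probability at most $\kappa_k+kn\tau$.

Choose $k$, and then $\tau$, so that this probability is at most $\epsilon-\gamma$. These choices do not depend on the depth. If $\bar p$ is the average marginal of the parents of $v$, then all of the parents equal 1 with probability at least $\bar p-(\epsilon-\gamma)$. By (10),
$$p_v\le(1-\tau)\bar p+\tau\epsilon.$$
Induction gives $p_v\le\epsilon$ everywhere, so the set of all nodes is an ε-cutset. Letting the depth grow gives $\mathrm{Err}\ge\gamma^{1/d}-\epsilon$. Now let $\gamma\uparrow\epsilon$. □

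*Proof of the lower bound on $\mathrm{Err}_{root}$ in Theorem 4.2.* We define networks $T_j$ that use a distinguished root $A$. The output of $T_0$ is a separate root with prior 0.

To form $T_{j+1}$, take an in-tree of depth $g$, called a *block*. Identify one input with $A$. Identify the other inputs with the outputs of copies of $T_j$ that share only $A$. The child of $A$ in the new block has table
$$\frac1d\sum_ux_u-\frac1d\,x_Ax_{u_0},$$
where $u_0$ is another of its parents. All other new nodes have table $\frac1d\sum_ux_u$. These tables take values in $[0,1]$ and have strength at most $1/d$.

Deleting $A$ leaves a tree, so $\{A\}$ is a loop-cutset. A path in this tree between two children of $A$ must run from one of them to the output of its block. This takes $g-1$ edges, so every loop is longer than $g$.

Let $\phi_j(y)$ be the belief at the output when $p_A=y$, and put $\eta=d^{-g}$. Equation (2) gives
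$$\phi_{j+1}(y)=(1-\eta)\phi_j(y)+\eta y-\eta y\phi_j(y).$$
Hence $\phi_j(y)\to y/(1+y)$.

For $y\in\{0,1\}$ the root $A$ is constant, and IBP is exact. With $p_A=\epsilon$, the true marginal of the output is therefore $\epsilon\phi_j(1)+(1-\epsilon)\phi_j(0)$, which tends to $\epsilon/2$. The error tends to
$$\frac{\epsilon}{1+\epsilon}-\frac\epsilon2=\frac{\epsilon(1-\epsilon)}{2(1+\epsilon)}\ge\frac\epsilon6.$$
□

*Proof of Theorem 4.3.* Consider the table
$$f(x)=\min\Big\{1,\ \theta\sum_{j=1}^dx_j\Big\},$$
which has strength at most $\theta$. It is at least $\frac1d\sum_jx_j$ everywhere, and exceeds that value by $\theta-1/d$ when exactly one parent equals 1. Its multilinear extension thus satisfies
$$\psi(y):=f(y,\dots,y)\ge y+(d\theta-1)\,y(1-y)^{d-1}. \tag{11}$$
The iterates of $\psi$ from any $y>0$ consequently tend to 1.

*Part 1.* Take a root $A$ of prior $\epsilon$, followed by a directed path of $g-2$ edges with tables $\theta x$, ending at $B$. Add $D$ with parents $A,B$ and table $\theta x_B(1-x_A)$. This is a single loop of length $g$. Since $X_B=1$ implies $X_A=1$, we have $p_D=0$. However,
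$$b_D=\theta^{g-1}\epsilon(1-\epsilon)>0.$$

Use the sinks of $d^k$ disjoint copies of this loop as the inputs of an in-tree of depth $k$ with tables $f$. The copies of $A$ form an ε-cutset of roots. The output is 0 with probability one, while its belief is the $k$-th iterate of $\psi$ at $b_D$. This belief tends to 1.

*Part 2.* Use the layered graph with tables $f$, and give each of its $n$ roots prior $\epsilon/n$. With probability at least $1-\epsilon$ all roots are 0, and then every node is 0. Hence $p_v\le\epsilon$ for all $v$.

By (11), each layer multiplies the belief by at least $1+(d\theta-1)4^{1-d}$ as long as the belief is at most $3/4$. The belief therefore exceeds $3/4$ after $O(\log(n/\epsilon))$ layers. For $\epsilon\le1/4$, the error is then at least $1/2$. Since $n$ depends only on $d$ and $g$, the network has the stated size. □
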